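# Resetting Distance-Based Formations with One Open-Loop Motion of a Flex Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a connected group of single-integrator agents under a distance-based gradient law, with a flex agent attached by one edge. The desired distances are feasible, and the forces are nonsingular and grow like a power greater than one, as for the usual quartic potential. If the graph weighted by the gains has no nontrivial equitable partition, then one prerecorded, arbitrarily short motion of the flex agent makes the group converge to a desired formation from *every* initial configuration. The condition holds when adjacent edges have different gains, and for almost all graphs with unit gains. For the quartic potential of relative errors, the motions can be chosen without knowing the graph or the target: there is one sequence of motions such that each formation satisfying the condition is made globally convergent by all but finitely many of them. These results follow from a theorem on steering compact families of formations, whose condition is necessary and sufficient for quartic potentials. No bound on speeds is imposed, and collisions are not excluded.

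## I. Introduction

Gradient descent on the distance errors is the basic law of distance-based formation control. It needs neither communication nor a common coordinate system, and it stabilizes rigid targets locally [2], [3]. Almost global convergence is known for special graphs, such as the triangle [4] and, for suitable potentials, triangulated Laman graphs [5]. In general the potential has spurious local minima, even on complete graphs [6], [7]. Moreover, it cannot distinguish the intended shape from other realizations of the same distances.

The usual remedies change the law of every agent. They add perturbations [8], add virtual coordinates [7], or exchange auxiliary variables, as in the recent almost global planar law of [9]. The results that act through only a few agents are local. In [10], a clique of agents moves a formation along the orbit of its target, and [11] studies the linearization at the target with one actuated agent.

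Pham, Trinh and Ahn [1] attached a *flex node* to a rigid graph by a single edge and allowed it an additional input of finite duration. They proved almost global convergence for the triangle and the tetrahedron. In their simulations, a small movement of the flex agent releases the group from an unstable equilibrium. This suggests a broader question. Can the flex agent, through its one edge, free an arbitrary formation from stable undesired equilibria as well? If so, what must it know about the other agents?

The contributions of this paper are the following. They hold under Assumption 2.1, and the law of the other agents is never changed.

- For a compact family of formations, we give a graph condition under which one open-loop motion sends every member, from every initial state, close to its own prescribed configuration in arbitrarily short time. For quartic potentials the condition is also necessary (Theorem 3.1).
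- If a feasible formation has no nontrivial equitable partition, one motion gives convergence from all initial states. The motion can select the realization, and it tolerates suitable intervals of uncertainty in the gains (Theorem 4.1).
- For the quartic potential of relative errors, a sequence of motions depending only on the dimension serves all such formations, each from some index on (Theorem 4.3). Given bounds on the number of agents and on the distances, and one measured bit per round, the flex agent also knows when to stop, for almost every target (Theorem 4.4).

These are existence results. The motions have finite speed, but may be very fast and very wide.

Several tools come from earlier work. Generating new directions by large, short inputs is the saturation method of Jurdjevic and Kupka [12], which we use in the scaling form of [13]. The closest controllability result that we know is that of Cuneo and Eckmann [14], who give sufficient conditions for networks of one-dimensional particles with polynomial springs. There the input depends on the network and on its initial state. Polynomial approximation is a standard tool of ensemble control [15], and [16] applies it to formations whose edge weights are the inputs. Equitable partitions and symmetries are known obstructions to leader–follower controllability [17], [18]. The way we erase the initial state draws on vibrational control [19] and on contraction far from the origin, as in synchronization by noise [20]. The main new step is that the directions generated through the flex edge form an *algebra*, so that the Stone–Weierstrass theorem identifies them.

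Section II states the problem. Section III studies the configurations that the flex agent can impose, and Section IV derives global convergence. Section V gives examples and Section VI concludes.

## II. Preliminaries

### A. Graph representation and the gradient law

Let $\mathcal G_r$ be a connected undirected graph on the *followers* $1,\dots,N$. Rigidity is assumed only where stated. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is obtained by adding the flex node $0$ and the edge $(0,1)$. A *formation* $\theta$ consists of $\mathcal G$, gains $k_{ij}=k_{ji}>0$ and desired distances $\bar d_{ij}=\bar d_{ji}>0$ on its edges. We put $k_{ij}=0$ on nonedges.

Agent $i$ has position $p_i\in\mathbb R^d$, $d\ge1$, and neighbor set $\mathcal N_i$. Write $z_{ij}=p_i-p_j$ and $e_{ij}=\|z_{ij}\|^2-\bar d_{ij}^2$. The desired set is
$$\mathcal Q_C=\{p:\ e_{ij}=0\text{ for all }(i,j)\in\mathcal E\},$$
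and $\theta$ is *feasible* if $\mathcal Q_C\ne\emptyset$. With each edge counted once, the potential and the gradient law are
$$V(p)=\frac12\sum_{(i,j)\in\mathcal E}k_{ij}\phi(e_{ij},\bar d_{ij}),\qquad
\dot p_i=-\sum_{j\in\mathcal N_i}k_{ij}\,g(e_{ij},\bar d_{ij})\,z_{ij},\tag{1}$$
where $g(s,\bar d)=\partial\phi(s,\bar d)/\partial s$.

**Assumption 2.1.**

- $g$ is continuously differentiable on $\{\bar d>0,\ s\ge-\bar d^2\}$ and strictly increasing in $s$, and $\phi(0,\bar d)=g(0,\bar d)=0$.
- $\phi(\cdot,\bar d)$ is analytic near $0$.
- For some $\alpha>0$, $g(s,\bar d)/s^\alpha\to1$ as $s\to\infty$, uniformly for $\bar d$ in compact subsets of $(0,\infty)$.

This assumption is in force throughout. It adds regularity at collisions and in $\bar d$, and a growth condition, to the assumption of [1]. The *quartic law* is the case $\phi=s^2/2$, $g=s$. With unit gains it is the standard law of [2]. With $k_{ij}=\bar d_{ij}^{-4}$ we call it the *relative-error law*, since then
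$$V=\frac14\sum_{(i,j)\in\mathcal E}\left(\frac{\|z_{ij}\|^2}{\bar d_{ij}^2}-1\right)^2 .$$

### B. The reset problem

A *maneuver* of duration $T$ is a piecewise constant function $v:[0,T]\to\mathbb R^d$. On $[0,T]$ the flex agent moves as a leader, $\dot p_0=v(t)$, and measures nothing. Afterwards it returns to (1). The followers obey (1) at all times. In the notation of [1], the additional input is $v+\nabla_{p_0}V$ on $[0,T]$ and zero later.

A maneuver *resets* $\theta$ if, for every $p(0)$, the solution converges to a point of $\mathcal Q_C$.

**Problem 2.1.** Find a maneuver that resets a given formation, or all formations of a given family.

Put $x_i=p_i-p_0$ and $x=(x_1,\dots,x_N)$. During a maneuver,
$$\dot x_i=F_i(x)-v(t),\qquad i=1,\dots,N,\tag{2}$$
where $F_i$ is the right-hand side of the law in (1). The field $F$ is odd. A period with $v=0$ is called a *rest*. For any stacked vector $y$ and edge $e=(i,j)$, we write $y_0=0$ and $y_e=y_i-y_j$.

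**Remark 2.1.** Rotating $v$ and the initial state rotates the solution. Hence a reset can be executed in the flex agent's own coordinate system.

### C. Families of formations and twins

A *compact family* $\Theta$ consists of finitely many graphs and, for each of them, a compact set of positive gains and desired distances. Its followers form the compact space
$$X=\{(\theta,i):\theta\in\Theta,\ 1\le i\le N(\theta)\}.$$
An *assignment* is a continuous map $q:X\to\mathbb R^d$. It prescribes a configuration $q(\theta)$ for each member. It is *attainable* if for all $\varepsilon,\tau>0$ there is one maneuver, of duration $T\le\tau$, such that
$$\|x(T)-q(\theta)\|\le\varepsilon\quad\text{for all }\theta\in\Theta\text{ and all }x(0).$$

Let $Y$ be the set of followers of one formation, or of two different formations. Gains between different formations are zero. A partition of $Y$ into cells is *equitable* if any two followers $i,i'$ in the same cell satisfy
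$$k_{i0}=k_{i'0},\qquad \sum_{j\in C}k_{ij}=\sum_{j\in C}k_{i'j}\quad\text{for every other cell }C.\tag{3}$$
Edges inside a cell play no role, so such partitions are also called almost equitable.

Two different points of $X$ are *twins* if they share a cell in some equitable partition of the followers of their one or two formations. A formation is *twin-free* if no two of its own followers are twins, that is, if its only equitable partition consists of singletons.

## III. Configurations attainable through the flex node

Fix a compact family $\Theta$, and let $n$ be its largest number of followers. Constants in this section are uniform over $\Theta$.

### A. Comparison of two solutions

By Assumption 2.1, for each $\delta>0$ there is $C_\delta$ such that
$$\big|g(\|z\|^2-\bar d^2,\bar d)-\|z\|^{2\alpha}\big|\le\delta\|z\|^{2\alpha}+C_\delta\tag{4}$$
for all $z$ and all desired distances in $\Theta$. Also, for any spanning tree $\mathcal T$ of $\mathcal G$, summation along the paths to node $0$ gives
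$$\|y\|^2\le n^2\sum_{e\in\mathcal T}\|y_e\|^2.\tag{5}$$

**Lemma 3.1.** There are $a,L>0$ such that, for all $x,x'$ and $y=x-x'$,
$$y^T\big(F(x)-F(x')\big)\le L\|y\|^2-a\sum_{e\in\mathcal E}\big(\|x_e\|^{2\alpha}+\|x'_e\|^{2\alpha}\big)\|y_e\|^2.\tag{6}$$
Moreover:

(i) Solutions of (2) exist throughout every maneuver. Two solutions under the same maneuver satisfy $\|y(t)\|\le e^{Lt}\|y(0)\|$.

(ii) For each $t>0$ there is $\rho$ such that a rest of length $t$ sends every initial state into the ball $\|x\|\le\rho$.

*Proof.* The left side of (6) is $-\sum_e k_e(g_ex_e-g'_ex'_e)^Ty_e$, where $g_e,g'_e$ are the values of $g$ at the two configurations. We have
$$(g_ex_e-g'_ex'_e)^Ty_e=\tfrac12(g_e+g'_e)\|y_e\|^2+\tfrac12(g_e-g'_e)\big(\|x_e\|^2-\|x'_e\|^2\big).\tag{7}$$
The last term is nonnegative because $g$ is increasing. By (4), $k_eg_e\ge2a\|x_e\|^{2\alpha}-b$ for some $a,b>0$. Since $\sum_e\|y_e\|^2\le2n\|y\|^2$, (6) holds with $L=2nb$.

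Taking $x'=0$ in (6) excludes blow-up, and Grönwall's inequality gives (i). During a rest, (5) and (6) give
$$\tfrac12\tfrac{d}{dt}\|x\|^2\le L\|x\|^2-c\|x\|^{2+2\alpha}$$
for some $c>0$. For a nonzero solution, $u=\|x\|^{-2\alpha}$ therefore satisfies $\dot u\ge2\alpha(c-Lu)$. Thus $u(t)\ge(c/L)(1-e^{-2\alpha Lt})$, which proves (ii). ∎

### B. Shifts produced by the flex agent

For an assignment $q$, the *shift* by $q$ is the map $x\mapsto x+q(\theta)$. It is *realizable* if for all $\rho,\varepsilon,\tau>0$ some maneuver of duration $T\le\tau$ gives
$$\|x(T)-x(0)-q(\theta)\|\le\varepsilon\quad\text{for all }\theta\in\Theta\text{ and }\|x(0)\|\le\rho .$$

We will use the following *concatenation principle*. Take a finite sequence of realizable shifts and rests, with total resting time $t$. For any $\tau>0$, its effect can be approximated as closely as desired by a maneuver of duration at most $t+\tau$, uniformly over $\Theta$ and over a bounded set of initial states. This follows by induction on the number of steps. The intermediate states stay bounded, shifts preserve earlier errors, and rests amplify them by at most $e^{Lt}$.

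Let $\mathcal W$ be the set of $w\in C(X,\mathbb R)$ such that the shift by $w\xi$ is realizable for every $\xi\in\mathbb R^d$. Put $\beta=2\alpha+1>1$ and $\psi(s)=|s|^{2\alpha}s$. Define an operator on $C(X,\mathbb R)$ by
$$P(w)(\theta,i)=-\sum_{j\in\mathcal N_i}k_{ij}\,\psi\big(w(\theta,i)-w(\theta,j)\big),\qquad w(\theta,0):=0.$$

**Lemma 3.2.** $\mathcal W$ is a closed linear subspace, $1\in\mathcal W$, and $P(\mathcal W)\subseteq\mathcal W$.

*Proof.* See Appendix A. ∎

Let $\ell(\theta,i)$ be the graph distance from $i$ to the flex node.

**Lemma 3.3.** $\mathcal W$ is closed under pointwise multiplication. It contains $\ell$ and every continuous function that takes equal values at twins.

*Proof.* Let $\chi_r$ and $\iota_r$ be the indicator functions of $\{\ell\ge r\}$ and $\{\ell=r\}$. They are continuous on $X$. We prove by induction on $r\ge1$ that
$$\iota_r\,ww'\in\mathcal W\quad\text{for all }w,w'\in\mathcal W.\tag{8}$$

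Suppose (8) holds for all smaller indices, which is vacuous for $r=1$. Taking $w'=1$ shows that $\chi_rw=w-\sum_{s<r}\iota_sw$ belongs to $\mathcal W$ whenever $w$ does. In particular $\chi_r\in\mathcal W$. By Lemma 3.2,
$$D_\lambda=\chi_r\big[P(\chi_r(\lambda+w))+P(\chi_r(\lambda-w))-2P(\lambda\chi_r)\big]\in\mathcal W$$
for every $\lambda>0$.

Evaluate $D_\lambda$ at a follower with $\ell\ge r$. A neighbor with $\ell\ge r$ contributes zero, because $\psi$ is odd. Any other neighbor has $\ell=r-1$, and this is possible only if the follower has $\ell=r$. Hence
$$D_\lambda=-\kappa\,\iota_r\big[\psi(\lambda+w)+\psi(\lambda-w)-2\psi(\lambda)\big],$$
where $\kappa(\theta,i)$ is the total gain from $i$ to its neighbors that are nearer to node $0$. The function $\kappa$ is continuous and positive on $X$.

By Taylor's formula, $\lambda^{2-\beta}D_\lambda\to-\beta(\beta-1)\kappa\iota_rw^2$ uniformly as $\lambda\to\infty$. Thus $\kappa\iota_rw^2\in\mathcal W$, and polarization gives $\kappa\iota_rww'\in\mathcal W$. Applying this repeatedly, with $1$ as the second factor, gives $\kappa^m\iota_rww'\in\mathcal W$ for all $m\ge1$. On $[\min\kappa,\max\kappa]\subset(0,\infty)$, the constant $1$ is a uniform limit of polynomials without constant term. This proves (8).

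Summing (8) over $r$ shows that $\mathcal W$ is an algebra. Also $\ell=\sum_r\chi_r\in\mathcal W$.

Call two points of $X$ *equivalent* if all functions in $\mathcal W$ agree at them. By the Stone–Weierstrass theorem, $\mathcal W$ contains every continuous function that is constant on equivalence classes. It remains to show that different equivalent points are twins.

Let $Y$ be the set of followers of their formations, partitioned by equivalence. Since $P(1)=-k_{i0}$ lies in $\mathcal W$, the first condition in (3) holds. Let $C$ be a cell. As $\mathcal W$ is an algebra containing $1$ and separating the finitely many cells, some $w\in\mathcal W$ equals the indicator of $C$ on $Y$. At $i\in Y\setminus C$, the value of $P(w)$ is $\sum_{j\in C}k_{ij}$. Since $P(w)\in\mathcal W$, the second condition in (3) holds too. ∎

### C. Attainable assignments

The next lemma erases the initial state. It needs no condition on twins.

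**Lemma 3.4.** The zero assignment is attainable.

*Proof.* Fix $\varepsilon,\tau>0$. First rest for time $\tau/3$. By Lemma 3.1(ii), all solutions then lie in a ball $\|x\|\le\rho$.

Let $\eta$ be a unit vector and $h=\lambda\ell\eta$, with $\lambda>0$. Shifts by multiples of $h$ are realizable by Lemma 3.3. Since $F$ is odd,
$$\bar F(y):=\tfrac12\big[F(y+h)+F(y-h)\big]=\tfrac12\big[F(h+y)-F(h-y)\big].$$
On each edge of a breadth-first spanning tree rooted at $0$ we have $\|h_e\|=\lambda$, so one of $\|h_e+y_e\|$ and $\|h_e-y_e\|$ is at least $\lambda$. Apply (6) to $h+y$ and $h-y$, and then use (5):
$$y^T\bar F(y)\le\big(L-a\lambda^{2\alpha}n^{-2}\big)\|y\|^2 .$$
Fix $\lambda$ so large that the flow of $\bar F$ for time $\tau/3$ maps the ball of radius $\rho$ into the ball of radius $\varepsilon/3$.

Consider the following cycle: shift by $h$, rest for time $\delta$, shift by $-2h$, rest for time $\delta$, shift by $h$. Its effect is the flow of $F(\cdot+h)$ for time $\delta$, followed by the flow of $F(\cdot-h)$ for time $\delta$.

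By the Lie–Trotter product formula, $M$ cycles with $\delta=\tau/(6M)$ converge, as $M\to\infty$, to the flow of $\bar F$ for time $\tau/3$. The convergence is uniform over $\Theta$ and the ball, because the fields have uniform bounds and Lipschitz constants on bounded sets. Fix $M$ with error at most $\varepsilon/3$. By the concatenation principle, a maneuver of duration at most $2\tau/3$ reproduces these $M$ cycles within $\varepsilon/3$. ∎

**Lemma 3.5.** Under the quartic law, let $i,i'$ be twins. There is a constant $C$, independent of the maneuver, such that the solutions starting from $x(0)=0$ satisfy
$$\|x_i(t)-x_{i'}(t)\|\le C\min\{1,\sqrt t\}$$
throughout the maneuver.

*Proof.* See Appendix B. ∎

**Theorem 3.1.** Let $\Theta$ be a compact family. Under Assumption 2.1, every assignment that takes equal values at twins is attainable. Under the quartic law, no other assignment is attainable.

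*Proof.* Suppose $q$ takes equal values at twins. Its coordinate functions lie in $\mathcal W$ by Lemma 3.3, so the shift by $q$ is realizable. Use Lemma 3.4 to bring all solutions within $\varepsilon/2$ of zero in time at most $\tau/2$. Then realize the shift within $\varepsilon/2$ in time at most $\tau/2$.

Conversely, let $q$ be attainable under the quartic law. By Lemma 3.5, its values at two twins differ by at most $2\varepsilon+C\sqrt\tau$ for all $\varepsilon,\tau>0$. Hence they are equal. ∎

In particular, for a single formation under the quartic law, all configurations are attainable if and only if it is twin-free. By Lemma 3.5, allowing long maneuvers does not change this criterion.

**Remark 3.1.** The constant $L$ does not depend on the maneuver. By (6), adding a disturbance $\omega(t)$ to (2) changes $x(T)$ by at most $e^{LT}\int_0^T\|\omega\|\,dt$, however fast the maneuver is. In particular, $v$ can be replaced by a smooth function.

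## IV. Global convergence with the flex agent as leader

### A. A known target

The first lemma is the usual local convergence property, made uniform in the gains.

**Lemma 4.1.** Fix $\mathcal G$, the desired distances, a point $p^*\in\mathcal Q_C$ and a compact set $\mathcal K$ of positive gain vectors. For each $\varepsilon>0$ there is $\delta>0$ with the following property. For all gains in $\mathcal K$, every solution of (1) starting within $\delta$ of $p^*$ converges to a point of $\mathcal Q_C$ within $\varepsilon$ of $p^*$.

*Proof.* See Appendix C. ∎

Call $\mathcal K$ *separating* if, in the family with gains in $\mathcal K$, twins always carry the same label $i$. A single gain vector is separating exactly when the formation is twin-free.

**Lemma 4.2.**

(i) Let $\mathcal K=\prod_eI_e$, where the $I_e\subset(0,\infty)$ are compact intervals, possibly points. If edges of $\mathcal G_r$ with a common endpoint have disjoint intervals, then $\mathcal K$ is separating.

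(ii) With unit gains, the proportion of graphs $\mathcal G_r$ on $\{1,\dots,N\}$ that are connected and give a twin-free formation tends to $1$ as $N\to\infty$.

*Proof.* See Appendix D. ∎

**Theorem 4.1.** Under Assumption 2.1, fix $\mathcal G$, feasible desired distances, any $p^*\in\mathcal Q_C$ and a compact separating set $\mathcal K$. For all $\varepsilon,\tau>0$ there is one maneuver of duration at most $\tau$ such that, for all gains in $\mathcal K$ and all $p(0)$:

- $p(t)$ converges to a point of $\mathcal Q_C$ within $\varepsilon$ of a translate of $p^*$;
- if the framework of the followers is rigid at $p^*$ and $\varepsilon$ is small enough, their limit differs from their configuration in $p^*$ only by a rotation and a translation.

*Proof.* The assignment $q(\theta,i)=p_i^*-p_0^*$ takes equal values at twins. Apply Theorem 3.1 with the accuracy $\delta$ of Lemma 4.1. The first claim follows because (1) is invariant under translations.

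By rigidity, a nearby configuration with the same edge lengths is congruent to the target. If the followers affinely span $\mathbb R^d$ at $p^*$, closeness preserves the orientation of a nondegenerate simplex, so the congruence preserves orientation. Otherwise, compose it if necessary with the reflection in a hyperplane containing them. ∎

When twins are present, the reset problem still reduces to a single initial state.

**Theorem 4.2.** Under Assumption 2.1, a formation has a reset if and only if some maneuver leads from $x(0)=0$ to convergence to a point of $\mathcal Q_C$.

*Proof.* Necessity is clear. By Lemma 4.1 and continuous dependence on initial data, a maneuver that succeeds from $0$ succeeds from a neighborhood of $0$. Precede it by a maneuver from Lemma 3.4. ∎

Thus, if each initial state has its own successful maneuver, then one maneuver succeeds for all of them.

### B. An unknown graph and an unknown target

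In this subsection all agents use the relative-error law. A formation is then determined by its matrix of desired distances, with zeros at nonedges. A *relabeling* permutes the followers $2,\dots,N$.

Let $\mathcal S$ be the set of all feasible twin-free formations, for all $N$ and all connected $\mathcal G_r$. By Lemma 4.2(i), $\mathcal S$ contains every feasible formation in which no follower has the same desired distance to two other followers. In particular, on each graph, almost every target $p^*$ gives a member of $\mathcal S$.

The gains now encode the distances. This lets one maneuver send different formations to different targets.

**Lemma 4.3.** Let $\theta$ be twin-free. If one of its followers is a twin of a follower of another formation $\theta'$, then $\theta'$ is a relabeling of $\theta$.

*Proof.* See Appendix E. ∎

We use the Tarski–Seidenberg theorem and the following facts of semialgebraic geometry [21], [22].

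- (S1) A semialgebraic family of nonempty sets has a semialgebraic selection.
- (S2) Given finitely many semialgebraic maps on a semialgebraic set, the set splits into finitely many semialgebraic *strata* on which the maps are continuous. Each stratum is a point or is homeomorphic to an open cube.
- (S3) A real polynomial has finitely many critical values.
- (S4) A nonempty semialgebraic set $A$ has the same dimension as its Zariski closure, and $\dim(\bar A\setminus A)<\dim A$.

**Theorem 4.3.** Fix $d$ and $\tau>0$. There are maneuvers $v_1,v_2,\dots$, with $v_m$ of duration at most $2^{-m}\tau$, such that under the relative-error law:

- every formation in $\mathcal S$ is reset by each of the $v_m$, with finitely many exceptions;
- for every Borel probability measure on $\mathcal S$ and every $\delta>0$, a single $v_m$ resets all formations in a set of measure at least $1-\delta$.

*Proof.* Let $\mu(\theta)$ be the minimum of $1$ and the positive critical values of the potential $V_\theta$. By (S3), $\mu(\theta)>0$. A solution of (1) is bounded, since its centroid is constant and $V_\theta$ does not increase. If it starts with $V_\theta<\mu(\theta)$, its limit points are critical points of value zero. By Lemma 4.1 it then converges to a point of $\mathcal Q_C$.

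From each relabeling class in $\mathcal S$, keep the formation whose distance matrix is lexicographically least. On each graph, the kept formations form a semialgebraic set, and $\mu$ is semialgebraic. By (S1), choose a semialgebraic realization $\sigma(\theta)$ with $p_0=0$. By (S2), split the set into strata on which $\sigma$ and $\mu$ are continuous.

Enumerate the strata of all graphs as $Z_1,Z_2,\dots$. In each $Z_j$, choose compact sets $Z_j^1\subseteq Z_j^2\subseteq\cdots$ such that every compact subset of $Z_j$ lies in one of them. Put
$$\Theta_m=Z_1^m\cup\dots\cup Z_m^m .$$
This is a compact family. Its pieces are disjoint compact sets, so $\sigma$ is continuous on it. It has no twins, by the definition of $\mathcal S$ and Lemma 4.3. Theorem 3.1 gives a maneuver $v_m$, of duration at most $2^{-m}\tau$, that attains $\sigma$ on $\Theta_m$ within $1/m$.

Let $B_m$ consist of all relabelings of those $\theta\in\Theta_m$ for which
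$$\max\{V_\theta(x):\|x-\sigma(\theta)\|\le1/m\}<\mu(\theta).$$
Relabeling does not affect the dynamics, so $v_m$ resets every member of $B_m$. The sets $B_m$ are Borel and increasing.

On a compact subset of a stratum, $\mu$ has a positive lower bound, while the maximum above tends to zero uniformly. Hence
$$\text{every compact subset of a relabeled stratum lies in some }B_m.\tag{9}$$
In particular $\bigcup_mB_m=\mathcal S$, and both claims follow. ∎

**Remark 4.1.** The index must depend on the formation. If all desired distances are multiplied by $\lambda\to\infty$, then $F\to0$ uniformly on bounded sets. For a fixed maneuver and large $\lambda$, equation (2) can therefore be solved backward from $x(T)=0$, which is an undesired equilibrium. So no single maneuver resets all of $\mathcal S$.

Theorem 3.1 also lets the formation signal that a suitable index has been reached.

**Theorem 4.4.** Fix $d$, $n$, $\tau>0$ and $0<d_{\min}<d_{\max}$. There is one strategy for the flex agent, consisting of prerecorded maneuvers and tests of the inequality $\|p_1-p_0\|>1/2$, with the following property under the relative-error law. Consider any connected $\mathcal G_r$ with at most $n$ followers, Lebesgue-almost every target $p^*$ with edge lengths in $[d_{\min},d_{\max}]$, and any $p(0)$. Then the strategy stops after finitely many tests and before time $\tau$. After the flex agent returns to (1), $p(t)$ converges to a point of $\mathcal Q_C$.

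*Proof.* Let $\Theta$ consist of all feasible formations with these bounds, including those with twins. It is a compact family, since its realizations with $p_0=0$ form a compact set. Let $U_m$ be the interior of $B_m\cap\Theta$ relative to $\Theta$, and put
$$f_m(\theta)=\min\{1,\ m\operatorname{dist}(\theta,\Theta\setminus U_m)\}.$$
Here the Euclidean distance is taken among distance vectors on the same graph, and the distance to the empty set is infinite.

The function $f_m$ is continuous, is invariant under relabeling, and vanishes outside $U_m\subseteq\mathcal S$. Let $\eta$ be a unit vector. By Lemma 4.3, the assignment $q(\theta,i)=f_m(\theta)\eta$ takes equal values at twins. Let $u_m$ be a maneuver of duration at most $2^{-m-1}\tau$ that attains it within $1/4$.

In round $m=1,2,\dots$, the flex agent performs $u_m$ and makes the test. If the test is positive, it performs $v_m$ and stops. A positive test implies $f_m(\theta)>0$, so $\theta\in B_m$ and $v_m$ is a reset. The total time is less than $\tau$. If $\theta\in\bigcup_mU_m$, then $f_m(\theta)=1$ for large $m$, so some test is positive.

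It remains to show that $\theta\in\bigcup_mU_m$ for almost every target. Fix the graph and use squared distances as coordinates. Let $M$ be the set of feasible formations on this graph. Its twin-free members are covered by finitely many relabeled strata $Z$.

A point of $Z$ that is not interior to $Z$ relative to $M$ lies in $\overline{M\setminus Z}\setminus(M\setminus Z)$. By (S4), all such points are zeros of one polynomial that does not vanish identically on $M$. Composing it with $p^*\mapsto(\|p_i^*-p_j^*\|^2)_{(i,j)\in\mathcal E}$ gives a nonzero polynomial in $p^*$. The corresponding targets therefore form a null set, as do the targets with twins.

For every other target, $\theta$ has a compact neighborhood in $\Theta$ that is contained in a relabeled stratum. By (9), $\theta\in U_m$ for some $m$. ∎

## V. Examples

### A. A triangle with a flex node

Let $\mathcal G_r$ be the triangle on $1,2,3$. The first two applications of $P$ give
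$$P(1,1,1)=(-k_{01},0,0),\qquad P(1,0,0)=(-k_{01}-k_{12}-k_{13},\ k_{12},\ k_{13}).$$
Together with $(1,1,1)$, these vectors span $\mathbb R^3$ exactly when $k_{12}\ne k_{13}$. This is the twin-free condition.

If $k_{12}=k_{13}$ and $\bar d_{12}=\bar d_{13}$, the set $p_2=p_3$ is invariant under every maneuver, so no reset exists. This applies to the equilateral triangle simulated in [1]. Under the relative-error law, a feasible triangle therefore has a reset if and only if $\bar d_{12}\ne\bar d_{13}$.

### B. A strip of triangles with unit gains

Let $N\ge5$ and join followers $i\ne j$ when $|i-j|\le2$. By induction on the distance to node $0$, every equitable partition refines the layers $\{1\},\{2,3\},\{4,5\},\dots$. Agent $2$ has one neighbor in $\{4,5\}$ and agent $3$ has two, so they lie in different cells. Adjacency to $2$ then separates $4$ from $5$, adjacency to $4$ separates $6$ from $7$, and so on. The formation is twin-free.

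A generic planar target has $2^{N-2}$ realizations of the followers up to rotation and translation, one for each choice of orientations of the triangles. By Theorem 4.1, each of them is obtained from all initial states by its own maneuver, under the unmodified standard law.

### C. Complete graphs

If $\mathcal G_r$ is complete and $k_{12},\dots,k_{1N}$ are distinct, the formation is twin-free. Every feasible target then has a reset, whatever spurious minima the potential has. With exactly equal gains, the agents $2,\dots,N$ are twins, and we obtain only the criterion of Theorem 4.2.

## VI. Conclusion

For nonsingular forces with superlinear power growth, one open-loop motion of a flex agent makes any feasible twin-free formation converge from every initial configuration. Under the relative-error law, one sequence of motions serves all these formations. For quartic potentials, twins are the only obstruction to imposing prescribed configurations on a compact family in arbitrarily short time.

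Three questions remain open. The first is which formations with twins have a reset, in particular on complete graphs with equal gains. The second is how small the speed and the excursion of a reset can be. The third is what remains true for potentials that are singular at collisions.

## Appendix A. Proof of Lemma 3.2

Linearity follows from the concatenation principle and the freedom in $\xi$. A uniform limit of realizable shifts is realizable, so $\mathcal W$ is closed.

We use an elementary fact. Suppose vector fields converge to the constant field $q(\theta)$, uniformly over $\Theta$ and over bounded sets. Then their time-one maps converge to the shift by $q$ in the same sense. Indeed, let the error of the field be at most $\varepsilon<1$ on the ball of radius $\rho+\max_\theta\|q(\theta)\|+1$. A solution with $\|y(0)\|\le\rho$ cannot leave this ball before time one, and so it ends within $\varepsilon$ of $y(0)+q(\theta)$.

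Apply $v=-\xi/T$ for time $T$. In the time $s=t/T$, equation (2) becomes $dx_i/ds=TF_i(x)+\xi$. Letting $T\to0$ shows that $1\in\mathcal W$.

Now let $w\in\mathcal W$ and $\xi\in\mathbb R^d$, and choose $\zeta$ with $\|\zeta\|^{2\alpha}\zeta=\xi$. Shift by $\lambda w\zeta$, rest for time $\lambda^{-\beta}$, and shift by $-\lambda w\zeta$. The effect is the time-one map of the field
$$y\mapsto\lambda^{-\beta}F(y+\lambda w\zeta).$$
By (4), as $\lambda\to\infty$,
$$\lambda^{-\beta}g(\|\lambda z\|^2-\bar d^2,\bar d)\,\lambda z\ \longrightarrow\ \|z\|^{2\alpha}z,$$
uniformly over $\Theta$ and over bounded $z$. Substituting $z=w_e\zeta+y_e/\lambda$ shows that the field converges to $P(w)\xi$, uniformly over $\Theta$ and over bounded $y$. Choose $\lambda$ large, and then apply the concatenation principle. This shows that $P(w)\in\mathcal W$. ∎

## Appendix B. Proof of Lemma 3.5

Take an equitable partition of $Y$ in which the twins share a cell. If $Y$ comes from two formations, join them at node $0$. Equation (2) then holds on one connected graph. Write $F=F^{(3)}+F^{(1)}$, where
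$$F_i^{(3)}(x)=-\sum_jk_{ij}\|x_i-x_j\|^2(x_i-x_j),\qquad F_i^{(1)}(x)=\sum_{j\in\mathcal N_i}k_{ij}\bar d_{ij}^2(x_i-x_j).$$

Let $\hat x$ be obtained by averaging $x$ over each cell, and put $y=x-\hat x$. Then $y$ is orthogonal to all vectors that are constant on cells. These include $d\hat x/dt$, the input term and, by (3), $F^{(3)}(\hat x)$. Applying (7) with $g_e=\|x_e\|^2$ gives
$$\begin{aligned}
\tfrac12\tfrac d{dt}\|y\|^2&=y^T\big(F^{(3)}(x)-F^{(3)}(\hat x)\big)+y^TF^{(1)}(x)\\
&\le\sum_ek_e\Big[-\tfrac12\big(\|x_e\|^2+\|\hat x_e\|^2\big)\|y_e\|^2+\bar d_e^2\|x_e\|\|y_e\|\Big].
\end{aligned}$$

Now $\|x_e\|^2+\|\hat x_e\|^2\ge\frac12\|x_e\|^2+\frac14\|y_e\|^2$. Also $\bar d_e^2s-s^2/4\le\bar d_e^4$ for $s=\|x_e\|\|y_e\|$. Hence, by connectivity,
$$\tfrac12\tfrac d{dt}\|y\|^2\le\sum_ek_e\big(\bar d_e^4-\tfrac18\|y_e\|^4\big)\le c_1-c_2\|y\|^4$$
for some $c_1,c_2>0$. Since $y(0)=0$, we obtain $\|y(t)\|^2\le\min\{2c_1t,\sqrt{c_1/c_2}\}$. Finally, $\|x_i-x_{i'}\|\le\sqrt2\,\|y\|$. ∎

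## Appendix C. Proof of Lemma 4.1

We use the Łojasiewicz inequality, as in [23]. If $f$ is analytic and vanishes at a point, then $\|\nabla f\|\ge c|f|^\gamma$ near that point, for some $c>0$ and $\gamma\in(0,1)$.

Apply this to $V$ as a function of $(p,k)$ at $(p^*,k^*)$, where $k^*\in\mathcal K$. Since $\|\nabla_kV\|\le V/\min_ek_e$, we get $\|\nabla_pV\|\ge\frac c2V^\gamma$ on a smaller neighborhood. By compactness of $\mathcal K$, one inequality of this form holds for all $k\in\mathcal K$ on one ball about $p^*$, of radius at most $\varepsilon$.

While a solution stays in this ball with $V>0$,
$$-\tfrac d{dt}V^{1-\gamma}=(1-\gamma)V^{-\gamma}\|\nabla_pV\|^2\ge c'\|\dot p\|$$
for some $c'>0$. Its length is therefore at most $V(p(0))^{1-\gamma}/c'$. For small $\delta$, the solution cannot leave the ball, and it converges. The limit is a critical point, so the inequality forces $V=0$ there. ∎

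## Appendix D. Proof of Lemma 4.2

(i) Take an equitable partition of the followers of one or two formations with gains in $\mathcal K$. Call a label $i$ *isolated* if no cell contains it together with another label. Label $1$ is isolated, by the first condition in (3).

Let $i$ be isolated and let $j$ be its neighbor in $\mathcal G_r$. Suppose follower $j$, in a formation with gains $k$, shares a cell with follower $l$, in a formation with gains $k'$. Let $C$ be the cell of follower $i$ of the first formation. The total gain from $j$ into $C$ is $k_{ij}>0$. The total gain from $l$ into $C$ is either $0$ or $k'_{il}$. Thus $(i,l)$ is an edge and $k'_{il}=k_{ij}$. Disjointness of the intervals gives $l=j$. So $j$ is isolated, and by connectivity every label is.

(ii) Choose $\mathcal G_r$ uniformly at random. With probability tending to one, it is connected and node $1$ has degree between $N/3$ and $2N/3$. In an equitable partition, $\{1\}$ is a cell, so every other cell consists only of neighbors or only of nonneighbors of $1$. It therefore suffices to exclude partitions into $t<N$ cells of size at most $2N/3$.

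Fix such a partition $C_1,\dots,C_t$, ordered by nondecreasing size. Choose a representative in each cell, and put $s=N-t$. For $i\in C_r$ and $r'<r$, count the neighbors of $i$ in $C_{r'}$. These counts are independent binomial variables, and each takes any given value with probability at most $1/2$.

Condition on the counts of the representatives. Equitability prescribes all the others. By Chebyshev's sum inequality, their number is
$$\sum_r(|C_r|-1)(r-1)\ge s(t-1)/2 .$$
Thus the partition is equitable with probability at most $2^{-s(t-1)/2}$. There are at most $\min\{N^{2s},t^N\}$ partitions with $t$ cells. We distinguish three ranges.

- For $t\ge N/2$, the total probability is at most $\sum_{s\ge1}\big(N^22^{-(N-2)/4}\big)^s$, which tends to zero.
- For $25\le t<N/2$, it is at most $\sum_t\big(t\,2^{-(t-1)/4}\big)^N\le N(25/64)^N$, which tends to zero.
- For $t<25$, count neighbors in the largest cell instead. This cell has more than $N/25$ elements, and at least $N/3-24$ nonrepresentatives lie outside it. Their counts are independent, and each takes a prescribed value with probability at most $cN^{-1/2}$, for an absolute constant $c$. The total probability is at most $25^N(cN^{-1/2})^{N/3-24}$, which tends to zero. ∎

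## Appendix E. Proof of Lemma 4.3

Take an equitable partition with a cell that meets both formations. Its restriction to $\theta$ is equitable, so each cell contains at most one follower of $\theta$.

Call a cell *mixed* if it meets both formations. If one member of a mixed cell has a neighbor in another cell $D$, then by (3) all its members do, so $D$ is mixed. Both follower graphs are connected, and hence every cell is mixed.

Let $C_i$ be the cell of follower $i$ of $\theta$, and let $n_i\ge1$ be the number of followers of $\theta'$ in it. For $j\ne i$, each of them has total gain $k_{ij}$ into $C_j$. Counting the gains of $\theta'$ between the two cells from both sides gives $n_ik_{ij}=n_jk_{ij}$. So $n_i=n_j$ along every edge of $\mathcal G_r$.

The flex node of $\theta'$ has only one neighbor, so $n_1=1$. Therefore all $n_i$ equal $1$, and the cells define a relabeling that preserves all gains, including that of the flex edge. Since $k_{ij}=\bar d_{ij}^{-4}$, it preserves the desired distances as well. ∎
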